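# Q-GADMM without Randomness: A Sharp Bit Threshold for Deterministic Rounding in Decentralized ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized group ADMM (Q-GADMM), each worker sends the change in its model using $b$ bits per coordinate and unbiased stochastic rounding. We ask what happens if it rounds to the nearest level instead. This makes the error in a message smaller, yet we prove that at every fixed resolution the method diverges exponentially on some least-squares problem. For large $b$, dimension two suffices. For smooth, strongly convex losses in dimension $d$ with large condition number $\kappa$, under the balanced penalty, the threshold resolution is $\frac12\log_2 d+\frac14\log_2\kappa+O(1)$ bits for every chain length. We then show that one extra stored vector per worker removes the obstruction. The resulting deterministic method converges on every convex problem with a saddle point, at the ergodic rate $O(1/k)$, once $b\ge\frac12\log_2 d+5$.

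## I. Introduction

Decentralized machine learning replaces the parameter server by exchanges between neighboring workers, and its cost depends heavily on the size of these messages. Group ADMM [2] places the workers on a chain and updates the odd and even ones alternately. Its quantized version Q-GADMM, due to Elgabli *et al.* [1], transmits the difference between the current model and the last quantized model, on a grid scaled to the largest entry of that difference.

The same grid had been used for gradient descent with rounding to the nearest level [3]. The authors of [1] note that this rule is biased and replace it by stochastic rounding. They do not examine whether the replacement is necessary. It might well be only a convenience of analysis: nearest rounding is the more accurate rule, and its error is a small fraction of an update that should itself tend to zero.

We show that the bias is a real obstruction and measure its cost. Our contributions are as follows.

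- At every resolution, Q-GADMM with nearest rounding diverges on some least-squares problem from the standard zero initialization (Theorem 2).
- For $\mu$-strongly convex, $M$-smooth losses and penalty $\rho$, it converges linearly if the relative quantization error is at most $\frac18(2\rho/\mu+M/\rho)^{-1/2}$, whatever the chain length (Theorem 1).
- At the balanced penalty $\rho=\sqrt{\mu M}$, these results match up to an absolute number of bits, jointly in the dimension and the condition number (Corollary 1).
- If each worker carries its rounding residual into the next message, the required resolution no longer depends on the losses, the penalty, or the chain length. Neither smoothness nor strong convexity is needed (Theorem 3).

## II. Related Works

The guarantees for Q-GADMM [1] and its extension to bipartite graphs [4] assume summable or geometrically decreasing quantization steps. Here the resolution is fixed and the steps are whatever the iteration produces. Zhu and Chen [5] compare probabilistic and deterministic quantizers in consensus ADMM, but on a fixed lattice, where the issue is the residual consensus error.

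The closest positive result is that of Zhang, Yang, and Xu [6]. They prove linear convergence of a second-order ADMM with difference compression, including nearest rounding. Their sufficient condition involves the graph spectrum and requires a non-bipartite graph and a sufficiently large penalty. General frameworks [7], [8] preserve linear convergence under deterministic quantization. For a method with contraction factor $\lambda$, [8] uses $O(d\log(1+\frac1{1-\lambda}))$ bits per message. Its variable-length code scales better in $d$ than the grid of [1], but the budget grows as the network or the conditioning worsens. These works do not show that such growth is necessary for ADMM, and they do not cover general convex losses.

Biased compression can make gradient descent diverge [9], and compressing differences is the standard cure [10]. Theorem 2 shows that this cure can fail for ADMM however small the relative error is. We know of no earlier result of this kind. It does not conflict with relative-error splitting methods such as [11], whose updates use information about the operators that a quantized message does not contain.

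We use several known ideas. The carry rule below is the EControl rule of Gao, Islamov, and Stich [12] with feedback weight one; they analyze it, with a small weight, for smooth gradient methods. It is also a form of sigma-delta modulation, where summation by parts is the usual tool [13]. The Douglas–Rachford form of ADMM is classical [14], as is its rotation on a pair of lines [15]. The balanced penalty is the standard worst-case tuning for that splitting [16].

## III. Problem Formulation and Algorithms

Let $N\ge2$ and $d\ge2$. Worker $n$ holds a closed, proper, convex function $f_n$ on $\mathbb R^d$, and the workers solve
$$
\min\ \sum_{n=1}^N f_n(\theta_n)\quad\text{subject to}\quad\theta_n=\theta_{n+1},\quad 1\le n<N. \tag{1}
$$
Odd workers are *heads* and even workers are *tails*. Worker $n$ has $m_n\in\{1,2\}$ neighbors.

Let $u,v\in(\mathbb R^d)^{N-1}$ list, for each link, the model of its head and of its tail. Given $\rho>0$, put $F(u)=\rho^{-1}\sum_{n\text{ odd}}f_n(\theta_n)$ if $u$ arises from head models in this way, and $F(u)=+\infty$ otherwise. Define $G(v)$ likewise from the tails. The constraint in (1) is then $u=v$.

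We assume that there is a saddle point, that is, a pair with $-y^*\in\partial F(v^*)$ and $y^*\in\partial G(v^*)$. The vector $v^*$ repeats a minimizer $\theta^*$ on every link. Put $B^2=\|v^*\|^2+\|y^*\|^2$.

The class $\mathcal F(\mu,M)$ consists of the problems in which every $f_n$ is $\mu$-strongly convex with $M$-Lipschitz gradient. For this class, put
$$
\kappa=M/\mu,\qquad \Gamma=2\rho/\mu+M/\rho>2 .
$$
Norms are Euclidean unless marked, and $C$ denotes an absolute constant that may change between occurrences.

### A. Deterministic Quantization

Fix $b\ge1$ and put $L=2^b-1$. For $a\in\mathbb R^d$ with $R=\|a\|_\infty$, the grid of [1] is $\{\pm1,\pm3,\dots,\pm L\}\cdot R/L$. Let $Q(a)$ round each coordinate to a nearest level, with $Q(0)=0$. Ties are broken by any fixed rule depending only on $a_i/R$. As in the analysis of [1], the scalar $R$ is sent exactly. A largest coordinate incurs no error, so
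$$
\|a-Q(a)\|\le\delta\|a\|,\qquad \delta=\frac{\sqrt{d-1}}{2^b-1}. \tag{2}
$$

### B. Operations

Hats denote quantized models. Start from $\hat\theta_n^0=0$ and $y^0=0$, and iterate
$$
u^{k+1}=\operatorname{prox}_F(\hat v^k-y^k),\quad
v^{k+1}=\operatorname{prox}_G(\hat u^{k+1}+y^k),\quad
y^{k+1}=y^k+\hat u^{k+1}-\hat v^{k+1}. \tag{3}
$$
These are the updates of [1], with $y_n=(-1)^{n+1}\lambda_n/\rho$. Replacing its stochastic rounding by nearest rounding gives the *plain rule*
$$
\hat\theta_n^k=\hat\theta_n^{k-1}+Q(\theta_n^k-\hat\theta_n^{k-1}). \tag{4}
$$
We also study the *carry rule*, in which worker $n$ stores a vector $\zeta_n$, initially zero:
$$
a=\theta_n^k-\hat\theta_n^{k-1}+\zeta_n^{k-1},\qquad
\hat\theta_n^k=\hat\theta_n^{k-1}+Q(a),\qquad
\zeta_n^k=a-Q(a). \tag{5}
$$
The two rules have the same payload and the same decoder.

## IV. Convergence Analysis

We center the analysis at a saddle point. Subtract $v^*$ from the primal variables and $y^*$ from the dual variable, and replace $F,G$ by
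$$
F(v^*+\cdot)-F(v^*)+\langle y^*,\cdot\rangle,\qquad G(v^*+\cdot)-G(v^*)-\langle y^*,\cdot\rangle .
$$
This preserves (3)–(5), and both new functions have minimum $0$ at the origin. Lemma 1 and the proofs use centered coordinates. The theorems are stated in the original ones.

Put $z^k=\hat v^k+y^k$ and $w^k=\hat v^k-y^k$. For $k\ge1$,
$$
v^k=\operatorname{prox}_G z^k,\qquad u^{k+1}=\operatorname{prox}_F w^k,\qquad r^k:=\hat u^{k+1}-\hat v^k=z^{k+1}-z^k .
$$
Write the quantization errors as $\eta^k=v^k-\hat v^k$ and $\xi^k=u^k-\hat u^k$, and define
$$
X^k=(v^k,u^{k+1}),\qquad E^k=(\eta^k,\xi^{k+1}),\qquad P^k=(z^k,w^k)-X^k,
$$
$$
Y^k=X^k-P^k,\qquad D^k=\langle X^k,P^k\rangle .
$$
Since $P^k\in\partial G(v^k)\times\partial F(u^{k+1})$, we have $D^k\ge G(v^k)+F(u^{k+1})\ge0$.

**Lemma 1.** *For arbitrary quantization errors and all $k\ge1$,*
$$
\|z^{k+1}\|^2=\|z^k\|^2-\|r^k\|^2-2D^k-2\langle E^k,Y^k\rangle+2\|E^k\|^2. \tag{6}
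$$
*For $Z=X$ and for $Z=Y$,*
$$
\|Z^k\|\le\sqrt2\|z^k\|+2\|E^k\|,\qquad \|Z^{k+1}-Z^k\|\le\sqrt2\|r^k\|+2\|E^{k+1}-E^k\|. \tag{7}
$$
*On $\mathcal F(\mu,M)$ we also have*
$$
|\langle E^k,Y^k\rangle|\le\|E^k\|\sqrt{\Gamma D^k},\qquad
\|z^k\|^2\le CN^2\big(\Gamma D^k+\|r^k\|^2+\|E^k\|^2\big). \tag{8}
$$

The proof is in Appendix A. The term $\langle E^k,Y^k\rangle$ has mean zero under unbiased rounding. Under nearest rounding, we absorb it using the curvature of the losses.

**Theorem 1.** *Consider a problem in $\mathcal F(\mu,M)$. If $\delta\le1/(8\sqrt\Gamma)$, then the plain rule satisfies*
$$
\sum_{n=1}^N\|\theta_n^k-\theta^*\|^2\le CB^2\exp\!\Big(-\frac{k}{CN^2\Gamma}\Big),\qquad k\ge1. \tag{9}
$$

The proof, in Appendix B, uses only the inequality in (2), so it allows adversarial errors. Our main theorem shows that nearest rounding can be as harmful as such an adversary, up to a constant factor in $\delta$.

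**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following statements hold for the plain rule, for all $N,d\ge2$, $b\ge1$, and $\rho>0$.*

*(a) Suppose that $\delta\le c_0$ and $\max\{\mu/\rho,\,2\rho/M\}\le(c_0\delta)^2$. Then there is a least-squares problem in $\mathcal F(\mu,M)$ on which*
$$
\limsup_{k\to\infty}\frac1k\ln\|\theta_n^k\|\ge\frac{c_0\delta^2}{13}\qquad\text{for every } n .
$$
*If indicator functions of lines are allowed as losses, then for each $\delta\le c_0$ one problem has this property for all $\rho>0$.*

*(b) If $\delta\ge4$, there is a least-squares problem in $\mathcal F(\rho/15,30\rho)$ on which the iterates grow like $5^k$.*

The proof is in Appendix C. Part (b) covers every $b$ in a suitable dimension, and part (a) covers every large $b$ with $d=2$.

Informally, the example in (a) works as follows. The heads and tails prefer two lines that meet at a small angle $\phi$ and lie on opposite sides of a direction that the grid represents exactly. Exact ADMM rotates by about $\phi$ per iteration and loses a fraction $O(\phi^2)$ of its amplitude. Nearest rounding snaps the heads' messages to the grid direction for most of each half-turn. This adds a fraction of order $\delta\phi$ per iteration, which exceeds the loss when $\phi$ is a small multiple of $\delta$.

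**Corollary 1.** *Let $\rho=\sqrt{\mu M}$. Let $b^*$ be the least integer such that, for every $b\ge b^*$, the plain rule converges on all of $\mathcal F(\mu,M)$. There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all $N,d\ge2$,*
$$
\Big|\,b^*-\tfrac12\log_2d-\tfrac14\log_2\kappa\,\Big|\le C .
$$

Indeed, here $\Gamma=3\sqrt\kappa$, so Theorem 1 gives the upper bound. For the lower bound, take the largest $b$ with $\delta\ge\sqrt2\,\kappa^{-1/4}/c_0$. It exists for large $\kappa$, because $b=1$ gives $\delta\ge1$. One extra bit divides $\delta$ by at most $3$, so this $b$ also has $\delta\le c_0$ when $\kappa$ is large. Theorem 2(a) then gives $b^*>b$.

The carry rule turns $E^k$ into a difference of consecutive terms. The harmful term in (6) can then be summed by parts, and no curvature is needed.

**Theorem 3.** *Let $\delta\le1/31$, which holds if $b\ge\frac12\log_2d+5$. Under the carry rule, for every convex problem (1) with a saddle point and every $\rho>0$:*

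1. *All models converge to a common minimizer, and $y^k$ converges to an optimal dual vector.*
2. *Let $(\bar v,\bar u)=K^{-1}\sum_{k=1}^K(v^k,u^{k+1})$, with corresponding models $\bar\theta_n$. Then*
$$
\|\bar u-\bar v\|\le\frac{CB}{K},\qquad\Big|\sum_n f_n(\bar\theta_n)-\sum_n f_n(\theta^*)\Big|\le\frac{C\rho B^2}{K}.
$$
3. *On $\mathcal F(\mu,M)$, the bound (9) holds with no further condition on $\delta$.*

The proof is in Appendix D. It too uses only the inequality in (2).

## V. Conclusion

Nearest rounding cannot simply replace the stochastic rounding of Q-GADMM. No fixed resolution works for all least-squares problems, and at the balanced penalty the threshold grows by one bit for each sixteenfold increase in the condition number, up to an additive constant. Carrying the rounding residual forward removes this dependence without randomness.

The lower bounds are worst-case statements, and we have not computed $c_0$. The threshold for strongly unbalanced penalties, where only one of $\rho/\mu$ and $M/\rho$ is large, remains open.

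## VI. Appendices

### A. Proof of Lemma 1

Since $w^k=2\hat v^k-z^k$,
$$
\langle X^k-E^k,P^k+E^k\rangle=\langle\hat v^k,z^k-\hat v^k\rangle+\langle\hat u^{k+1},w^k-\hat u^{k+1}\rangle=-\langle r^k,z^{k+1}\rangle .
$$
The left side equals $D^k+\langle E^k,Y^k\rangle-\|E^k\|^2$. Substituting into $\|z^{k+1}\|^2=\|z^k\|^2-\|r^k\|^2+2\langle r^k,z^{k+1}\rangle$ gives (6).

The vectors $X^k$ and $Y^k$ are the images of $(z^k,w^k)$ under a proximal map and its reflection. Both maps are nonexpansive and fix the origin. So does $2\operatorname{prox}_G-I$, and $w^k=(2\operatorname{prox}_G-I)z^k-2\eta^k$. This gives (7).

For (8), drop the index $k$ and write $P=(g,h)$. Let $\theta_n$ be the model of worker $n$ in $X$, and let $\gamma_n$ be the gradient of its centered loss there. The sum of $g$ over the links of a tail $n$ is $\gamma_n/\rho$, and the same holds for $h$ at a head. Hence $D=\rho^{-1}\sum_n\langle\theta_n,\gamma_n\rangle$.

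Let $\Pi$ be the orthogonal projection that averages the first component over the links of each tail, and the second over the links of each head. It fixes $X$ and $E$. Strong convexity and cocoercivity give
$$
\|X\|^2=\sum_n m_n\|\theta_n\|^2\le\frac{2\rho}{\mu}D,\qquad
\|\Pi P\|^2=\sum_n\frac{\|\gamma_n\|^2}{\rho^2m_n}\le\frac M\rho D .
$$
Thus $\|\Pi Y\|^2=\|X\|^2+\|\Pi P\|^2-2D\le\Gamma D$, which proves the first part of (8).

Finally, put $\sigma_n=g_{n-1}+g_n$, with $g_0=g_N=0$. At a tail, $\sigma_n=\gamma_n/\rho$. At the heads we use $g=-h-r-\eta-\xi$. Together these give
$$
\sum_n\|\sigma_n\|^2\le C(\Gamma D+\|r\|^2+\|E\|^2).
$$
Each $g_n$ is an alternating partial sum of the $\sigma_j$, so $\|g\|^2\le N^2\sum_n\|\sigma_n\|^2$. Since $z=v+g$, the second part of (8) follows. ∎

### B. Proof of Theorem 1

Under the plain rule, $E^{k+1}$ is the error made in quantizing $X^{k+1}-X^k+E^k$ worker by worker. By (2) and (7),
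$$
\|E^{k+1}\|\le\delta\big(\sqrt2\|r^k\|+2\|E^{k+1}\|+3\|E^k\|\big).
$$
Whenever $\delta\le1/8$, this implies
$$
\|E^{k+1}\|\le2\delta\|r^k\|+\tfrac12\|E^k\|, \tag{10}
$$
and hence $\|E^{k+1}\|^2\le8\delta^2\|r^k\|^2+\frac12\|E^k\|^2$.

By (8), $2|\langle E^k,Y^k\rangle|\le D^k+\Gamma\|E^k\|^2$. As $\Gamma>2$, identity (6) gives
$$
\|z^{k+1}\|^2\le\|z^k\|^2-\|r^k\|^2-D^k+2\Gamma\|E^k\|^2 .
$$
Let $\Phi^k=\|z^k\|^2+6\Gamma\|E^k\|^2$. Using $48\Gamma\delta^2\le3/4$ and then (8), we obtain
$$
\Phi^{k+1}\le\Phi^k-\tfrac14\|r^k\|^2-D^k-\Gamma\|E^k\|^2\le\Big(1-\frac1{CN^2\Gamma}\Big)\Phi^k .
$$
By nonexpansiveness and (2), all vectors in the first two iterations have norm at most $CB$, and $\|E^1\|\le C\delta B$. So $\Phi^1\le CB^2$, and (7) gives (9). ∎

### C. Proof of Theorem 2

Identify the vector $(a_1,a_2/\sqrt{d-1},\dots,a_2/\sqrt{d-1})$ with the complex number $a_1+ia_2$. This is an isometry, and $Q$ maps this plane into itself.

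**Part (a).** Put $\phi=c_0\delta$. Constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in $\delta\le c_0$, in $k$, and in all other parameters. In particular $\delta=o(1)$ and $\phi=o(\delta)$. We take $c_0$ small enough for the finitely many estimates below.

Define $\ell(a)=\operatorname{Im}a-\delta\operatorname{Re}a$. If $|\operatorname{Im}a|<|\operatorname{Re}a|$, then $Q$ keeps the real part and rounds the imaginary part to an odd multiple of $\delta|\operatorname{Re}a|$. One available level is $\delta\operatorname{Re}a$. Therefore $a-Q(a)=ie$, with $e$ real and
$$
|e|\le\min\{\delta|\operatorname{Re}a|,\ |\ell(a)|\},\qquad e=\ell(a)\ \text{ if }\ |\ell(a)|<\delta|\operatorname{Re}a|. \tag{11}
$$

*Step 1: the problem.* Let $\alpha=\arctan(\delta+\delta\phi/2)$, $U=e^{i\alpha}\mathbb R$, and $V=e^{i(\alpha-\phi)}\mathbb R$. Then
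$$
\ell(a)=\tfrac12\delta\phi\operatorname{Re}a\ \text{ on }U,\qquad \ell(a)=-\phi(1+O(\delta))\operatorname{Re}a\ \text{ on }V. \tag{12}
$$
Let $\Pi_U$ be the orthogonal projection of $\mathbb R^d$ onto $U$. Put $H_U=\mu\Pi_U+\frac M2(I-\Pi_U)$, and define $H_V$ likewise. With $\theta^*=-e^{i\alpha}$, take
$$
f_n(\theta)=\frac{m_n}{2}(\theta-\theta^*)^\top H(\theta-\theta^*),
$$
where $H=H_U$ for heads and $H=H_V$ for tails. This problem is in $\mathcal F(\mu,M)$ and has $y^*=0$.

Because of the factors $m_n$, induction shows that all links carry identical values, which lie in our plane. We may therefore assume $N=2$. The proximal maps are $J_U=(I+H_U/\rho)^{-1}$ and $J_V=(I+H_V/\rho)^{-1}$. By hypothesis, they are within $\phi^2$ of $\Pi_U$ and $\Pi_V$ in operator norm. The argument below also applies to $J_U=\Pi_U$ and $J_V=\Pi_V$, which proves the assertion about indicator functions.

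*Step 2: a perturbed rotation.* Put $\mathcal R_U=2J_U-I$ and $\mathcal R_V=2J_V-I$. For $k\ge1$, the iteration reads
$$
z^{k+1}=\tfrac12(I+\mathcal R_U\mathcal R_V)z^k-\xi^{k+1}-\mathcal R_U\eta^k .
$$
Reflection in $V$ followed by reflection in $U$ is multiplication by $e^{2i\phi}$. Each of $\mathcal R_U,\mathcal R_V$ is within $O(\delta)$ of complex conjugation. Hence
$$
z^{k+1}=e^{i\phi}z^k-\xi^{k+1}-\overline{\eta^k}+O\big(\phi^2|z^k|+\delta\|E^k\|\big). \tag{13}
$$

We claim that $z^k\ne0$ and
$$
\|E^k\|\le10\,\delta\phi|z^k|\qquad\text{for all }k\ge1. \tag{14}
$$
In centered coordinates, $\hat u^0=\hat v^0=w^0=e^{i\alpha}$. So $u^1$ and $\hat u^1=z^1$ equal $e^{i\alpha}+O(\phi^2)$. It follows that $|v^1-\hat v^0|\le(1+o(1))\phi$, and then that $|u^2-\hat u^1|\le(2+o(1))\phi$. By (2), the claim holds for $k=1$. If it holds at $k$, then (13) gives $|r^k|\le2\phi|z^k|$. Thus $z^{k+1}\neq0$, and (10) gives $\|E^{k+1}\|\le9\delta\phi|z^k|\le10\delta\phi|z^{k+1}|$.

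Write $z^k=|z^k|e^{it_k}$. By (13) and (14), we can choose the angles so that $t_1=o(1)$ and $t_{k+1}-t_k=\phi(1+O(\delta))$. Moreover,
$$
\ln\frac{|z^{k+1}|}{|z^k|}=-\operatorname{Re}\frac{\xi^{k+1}+\overline{\eta^k}}{z^k}+o(\delta\phi)=O(\delta\phi). \tag{15}
$$

*Step 3: the quantizer inputs.* For $k\ge2$, the errors $\eta^k$ and $\xi^{k+1}$ come from quantizing
$$
a_v^k=J_Vr^{k-1}+\eta^{k-1},\qquad a_u^k=J_U(w^k-w^{k-1})+\xi^k .
$$
By (13) and (14),
$$
r^{k-1}=i\phi z^k+O(\delta\phi|z^k|),
$$
$$
w^k-w^{k-1}=\mathcal R_Vr^{k-1}-2(\eta^k-\eta^{k-1})=\overline{i\phi z^k}+O(\delta\phi|z^k|).
$$
Both $J_U$ and $J_V$ are within $O(\delta)$ of taking the real part. Therefore
$$
a_u^k,\ a_v^k=-\phi\operatorname{Im}z^k+O(\delta\phi|z^k|). \tag{16}
$$
Replacing $J_U,J_V$ by the projections changes these inputs by $O(\phi^3|z^k|)=o(\delta\phi^2|z^k|)$. So (12) gives the finer estimates
$$
\begin{aligned}
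\ell(a_u^k)&=\ell(\xi^k)-\tfrac12\delta\phi^2\big(\operatorname{Im}z^k+o(|z^k|)\big),\\
\ell(a_v^k)&=\ell(\eta^{k-1})+\phi^2\big(\operatorname{Im}z^k+o(|z^k|)\big).
\end{aligned} \tag{17}
$$

Fix a *half-turn*, meaning the set of $k$ with $j\pi\le t_k<(j+1)\pi$ for some integer $j\ge1$. It contains $(\pi+o(1))/\phi$ indices. Relations (11) and (15)–(17) are unchanged when all vectors change sign, so we may assume $0\le t_k<\pi$. Let $A$ be the value of $|z^k|$ at the first index. By (15), $|z^k|=A(1+O(\delta))$ throughout the half-turn.

Let $\mathcal I$ be the set of its indices with $\sqrt\delta\le t_k\le\pi-\sqrt\delta$. On $\mathcal I$, (16) shows that both inputs satisfy
$$
|\operatorname{Re}a|=\phi A(\sin t_k+O(\delta)),\qquad |\operatorname{Im}a|=O(\delta\phi A).
$$
Thus (11) applies, and there are real numbers $p_k,q_k$ with
$$
\xi^{k+1}=-i\delta\phi A\,p_k,\qquad \eta^k=i\delta\phi A\,q_k,\qquad |p_k|,|q_k|\le\sin t_k+O(\delta).
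$$
Only $O(\sqrt\delta/\phi)$ indices of the half-turn lie outside $\mathcal I$. By (15), the total increase of $\ln|z^k|$ over the half-turn is therefore
$$
\delta\Big(\phi\sum_{k\in\mathcal I}(p_k+q_k)\sin t_k+o(1)\Big). \tag{18}
$$

*Step 4: the tail removes almost no amplitude.* Let $k-1,k\in\mathcal I$. By (11), (17), and $\phi/\delta=c_0$,
$$
|q_k|\le\big|q_{k-1}+c_0(\sin t_{k-1}+o(1))\big| .
$$
Squaring and multiplying by $\delta/2$ gives
$$
\phi\,q_{k-1}\sin t_{k-1}\ge\tfrac\delta2(q_k^2-q_{k-1}^2)-\phi\cdot o(1).
$$
The squares telescope, and there are $O(1/\phi)$ terms. Hence
$$
\phi\sum_{k\in\mathcal I}q_k\sin t_k\ge-o(1). \tag{19}
$$

*Step 5: the head adds amplitude.* For $k-1,k\in\mathcal I$, (17) gives
$$
\tilde p_k:=-\frac{\ell(a_u^k)}{\delta\phi A}=p_{k-1}+\frac\phi2\big(\sin t_k+o(1)\big).
$$
By (11), we always have $|p_k|\le|\tilde p_k|$, and $p_k=\tilde p_k$ if $|\tilde p_k|<\sin t_k-C\delta$.

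At the first index of $\mathcal I$ we have $p_k=o(1)$. Summing the increments therefore yields
$$
|\tilde p_k|\le\tfrac12(1-\cos t_k)+o(1).
$$
For $0\le t\le2\pi/3$,
$$
\sin t-\tfrac12(1-\cos t)=\big(1-\tfrac12\tan\tfrac t2\big)\sin t\ge\tfrac18\sin t .
$$
So there is $\tau=o(1)$ such that $p_k=\tilde p_k$ whenever $\tau\le t_k\le2\pi/3$. Since $p_k=o(1)$ for $t_k<\tau$, summing again gives
$$
p_k=\tfrac12(1-\cos t_k)+o(1)\qquad(k\in\mathcal I,\ t_k\le2\pi/3).
$$
On the rest of $\mathcal I$ we use $p_k\ge-\sin t_k-O(\delta)$. Comparing the sums with integrals,
$$
\begin{aligned}
\phi\sum_{k\in\mathcal I}p_k\sin t_k
&\ge\int_0^{2\pi/3}\frac{1-\cos t}{2}\sin t\,dt-\int_{2\pi/3}^{\pi}\sin^2t\,dt-o(1)\\
&=\frac9{16}-\frac\pi6+\frac{\sqrt3}8-o(1)\ \ge\ 0.255-o(1).
\end{aligned} \tag{20}
$$

By (18)–(20), every half-turn increases $\ln|z^k|$ by at least $\delta/4$. A half-turn takes $(\pi+o(1))/\phi$ iterations and $4\pi<13$, so $\liminf_k k^{-1}\ln|z^k|\ge\delta\phi/13$. At the start of each half-turn, both $|v^k|$ and $|u^{k+1}|$ equal $(1+o(1))|z^k|$. This proves (a).

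**Part (b).** Put $\omega=1+i\delta$ and $\omega'=2+\frac34i\delta$. Since $\delta\ge4$, the ratio $\beta=|2\omega'-\omega|/|\omega|$ satisfies
$$
\beta^2=\frac{9+\delta^2/4}{1+\delta^2}\le\frac{13}{17}<\Big(\frac78\Big)^2 .
$$
Choose an orthogonal reflection $\mathcal R$ of $\mathbb R^d$ with $\beta\mathcal R\omega=2\omega'-\omega$. Put $J=\frac12(I+\beta\mathcal R)$ and $H=\rho(J^{-1}-I)$. Then $J\omega=\omega'$, and the spectrum of $H$ lies in $[\rho/15,15\rho]$. Take
$$
f_n(\theta)=m_n\big(\tfrac12\theta^\top H\theta+(-1)^n\rho\langle\omega,\theta\rangle\big),
$$
which is a least-squares loss up to an additive constant. All links again carry identical values. Here $\theta^*=0$ and $y^*=\omega$ on each link. After centering, both proximal maps equal $J$, and $w^0=\omega$.

Suppose that a worker has last quantized model $2s\omega$ and proximal input $t\omega$, where $t>0$ and $t\ge3s\ge0$. It quantizes $t\omega'-2s\omega$. The first coordinate of this vector is $R=2(t-s)$. Every other coordinate is $(\frac34t-2s)/L\in(0,R/L)$, which rounds to $R/L$. The new quantized model is therefore $2t\omega$.

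Starting from $w^0=\omega$, induction now gives $z^k=5^{k-1}\omega$ and $w^k=3\cdot5^{k-1}\omega$ for all $k\ge1$. The models are $Jz^k$ and $Jw^k$, which proves (b). ∎

### D. Proof of Theorem 3

For $k\ge0$, let $S^k$ list, link by link, the tail carries $\zeta_n^k$ and the head carries $\zeta_n^{k+1}$. For $k\ge1$, (5) and (2) give
$$
E^k=S^k-S^{k-1},\qquad \|S^{k+1}\|\le\delta\|X^{k+1}-X^k+E^k+S^k\| .
$$
Fix $1\le j\le K$, and define
$$
W^j=\|z^j\|^2+\|S^{j-1}\|^2+\|S^j\|^2,\qquad
\mathsf r^2=\sum_{k=j}^K\|r^k\|^2,\qquad
\mathsf s^2=\sum_{k=j-1}^K\|S^k\|^2 .
$$
The sequence $(E^k)_{k=j}^K$ has $\ell_2$ norm at most $2\mathsf s$. By (7), the sequences $X^{k+1}-X^k$ and $Y^{k+1}-Y^k$, for $j\le k<K$, have $\ell_2$ norms at most $\sqrt2\,\mathsf r+8\mathsf s$. Hence
$$
\mathsf s\le\sqrt{W^j}+\delta(\sqrt2\,\mathsf r+11\mathsf s).
$$
With $\delta\le1/31$ this gives $20\mathsf s\le31\sqrt{W^j}+\sqrt2\,\mathsf r$. Using $(x+y)^2\le3x^2+\frac32y^2$,
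$$
\mathsf s^2\le8W^j+\tfrac3{400}\mathsf r^2. \tag{21}
$$

Summation by parts gives
$$
\sum_{k=j}^K\langle E^k,Y^k\rangle=\langle S^K,Y^K\rangle-\langle S^{j-1},Y^j\rangle-\sum_{k=j}^{K-1}\langle S^k,Y^{k+1}-Y^k\rangle .
$$
By (7), $\|Y^j\|\le C\sqrt{W^j}$ and $\|Y^K\|\le\sqrt2(\|z^{K+1}\|+\mathsf r)+4\mathsf s$. Summing (6) therefore yields
$$
\begin{aligned}
\|z^{K+1}\|^2+\mathsf r^2+2\sum_{k=j}^KD^k
&\le CW^j+2\sqrt2\,\mathsf s\|z^{K+1}\|+4\sqrt2\,\mathsf s\mathsf r+32\mathsf s^2\\
&\le CW^j+\tfrac12\|z^{K+1}\|^2+\tfrac12\mathsf r^2+52\mathsf s^2 .
\end{aligned}
$$
Since $52\cdot\frac3{400}<\frac12$, we can absorb the last term using (21). As $K$ is arbitrary,
$$
\sup_{k\ge j}\|z^k\|^2+\sum_{k\ge j}\big(\|r^k\|^2+D^k+\|S^{k-1}\|^2\big)\le CW^j. \tag{22}
$$
This holds for every $j\ge1$ and for every saddle point used as the center. As in Appendix B, $W^1\le CB^2$.

*Convergence.* By (22), $z^k$ is bounded and $r^k,S^k,E^k\to0$. Let $z^\infty$ be a cluster point, and put $v^\infty=\operatorname{prox}_Gz^\infty$. Continuity gives $\operatorname{prox}_F(2v^\infty-z^\infty)=v^\infty$, so $(v^\infty,z^\infty-v^\infty)$ is a saddle point. Center at this point. Then $W^j\to0$ along a subsequence, and (22) shows that the whole sequence $z^k$ converges. Convergence of the models and of $y^k=z^k-\hat v^k$ follows.

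*Ergodic rate.* Return to the center $(v^*,y^*)$. We have
$$
K(\bar u-\bar v)=z^{K+1}-z^1+\sum_{k=1}^K(\xi^{k+1}-\eta^k).
$$
The last sum telescopes, so (22) bounds the right side by $CB$ in norm. For the centered functions, convexity gives
$$
0\le F(\bar u)+G(\bar v)\le\frac1K\sum_{k=1}^KD^k\le\frac{CB^2}{K}.
$$
The original objective gap equals $\rho\big(F(\bar u)+G(\bar v)-\langle y^*,\bar u-\bar v\rangle\big)$. This proves the second assertion.

*Linear rate.* On $\mathcal F(\mu,M)$, (8) and (22) give $T_j:=\sum_{k\ge j}W^k\le CN^2\Gamma W^j$. Hence
$$
T_{j+1}=T_j-W^j\le\Big(1-\frac1{CN^2\Gamma}\Big)T_j .
$$
Let $h=\lceil N^2\Gamma\rceil$. By (22), $W^k\le CW^j$ for all $j\le k$. So $W^k\le CB^2$ for $k\le h$, while for $k>h$,
$$
W^k\le\frac{C}{h}\,T_{k-h}\le CB^2\exp\!\Big(-\frac{k}{CN^2\Gamma}\Big).
$$
Together with (7), this gives (9). ∎
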